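# Can Transformers Shortcut Dynamic Programming on Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) proved that a constant-width, log-precision Transformer of depth $O(k)$ can simulate $k$ steps of dynamic programming (DP) on an edge list. We prove that the exponent of $k$ in this theorem is optimal. For one fixed DP satisfying their assumptions, $k+2$ layers suffice, while $k^{1-\varepsilon}\,\mathrm{polylog}(n)$ layers do not suffice on $n$-node graphs for any $\varepsilon>0$. The lower bound uses no complexity assumption and holds for bidirectional softmax attention. It covers looped Transformers, including the original construction, and more generally Transformers with succinctly described weights. It survives small polynomial width and padding. For arbitrary, unrelated weights in all layers and polylogarithmic width, we exclude depth $O(k^{1/2-\varepsilon})$, and depth $O(k^{1-\varepsilon})$ if the heads attend by exact matching.

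## 1 Introduction

Planning over a task graph is a decision problem that is commonly solved by DP. A language model sees such a graph only as a list of edges. Wu et al. [1, Theorem 1] showed that this format does not limit expressiveness: a constant number of layers performs one DP step, so repeating them performs $k$ steps in depth $O(k)$.

It is natural to ask whether this many layers are needed. Attention is global, and it is known to give exponential shortcuts for pointer chasing and connectivity [2, 3, 4]. Existing lower bounds leave the question open. They rest on unproved conjectures [2, 3, 5], on a causal mask [7], on a different input format [8], or on freezing the keys and values [9].

We show that no polynomial shortcut exists in the setting of [1]. The forward pass of a Transformer can itself be written as a DP on a larger graph, so a shortcut can be applied to its own forward pass, repeatedly. Done in one way, this turns a long computation into one with very little memory. Done in another way, it turns a computation with little memory into a short one. Together the two contradict a diagonal argument.

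The contributions are the following.

1. **Optimal Depth Exponent:** For a fixed DP, $k+2$ layers suffice, and $k^{1-\varepsilon}\,\mathrm{polylog}(n)$ layers with succinct weights do not. This makes the theorem of [1] tight in the exponent, unconditionally.
2. **Width and Padding:** The lower bound persists at width $n^{\beta}$ and sequence length $n^{1+\beta}$ for some $\beta>0$ depending on $\varepsilon$. At any polynomial width and length, the depth must still be polynomial in $k$.
3. **Arbitrary Weights:** At polylogarithmic width, with no condition on the weights and already for $k\le n^2$, the depth exponent is at least $1/2$. For the matching attention used in [1], it is exactly $1$.

## 2 Preliminaries

This section fixes the problem and the model. We write $\log$ for the base-two logarithm.

### 2.1 Dynamic Programming on Edge Lists

The DP updates considered in [1] are

$$\text{Answer}[k][i]=f\Big(\square_{j\in\mathcal T(i)}\ g\big(\text{Answer}[k-1][j],\,c[i][j]\big)\Big),\tag{1}$$

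where $f$ and $g$ are given by constant-size MLPs and $\square$ is min, max, sum or mean. The input has three tokens $i,\ j,\ c[i][j]$ for each edge $j\in\mathcal T(i)$. These are followed by two tokens $i,\ \text{Answer}[0][i]$ for each node $i=1,\dots,n$. We call the last token of a triple a *cost token* and the last token of a pair an *answer token*.

### 2.2 Transformers

**Architecture.** A Transformer reads $M$ tokens: the input, possibly followed by blanks. The initial vectors are computed by an *embedding*. This is a logspace algorithm that receives the token, its position, $n$, $M$, the dimension and the precision $p$, all in unary.

Each of the $L\ge1$ layers adds the outputs of its heads to the vectors $x_1,\dots,x_M$. It then applies a residual ReLU MLP with two hidden layers to each vector. A head has affine maps $Q,K,V$, and we consider two kinds.

- **Softmax attention.** Let $s_{\tau\pi}=\langle Qx_\tau,Kx_\pi\rangle$ and $e_{\tau\pi}=\mathrm{Exp}(s_{\tau\pi}-\max_{\pi'}s_{\tau\pi'})$. The output at position $\tau$ is $\sum_\pi e_{\tau\pi}Vx_\pi\big/\sum_\pi e_{\tau\pi}$. There is no mask.
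- **Matching attention.** The output is the sum, mean or coordinatewise maximum of $Vx_\pi$ over all $\pi$ with $Kx_\pi=Qx_\tau$, and zero if there is no such $\pi$. The attention patterns in the proof of [1] are of this kind.

We put $\theta=1$ for softmax Transformers and $\theta=0$ for matching Transformers. We write $w$ for the largest of the dimensions, the number of heads, $p$ and $\lceil\log M\rceil$. Constant width and log precision, with $M$ polynomial in $n$, give $w=O(\log n)$.

**Arithmetic.** Weights and activations are multiples of $2^{-p}$ of absolute value below $2^p$. Each affine map, inner product, residual sum and head output is evaluated exactly and then rounded to the nearest such number.

We use the following fact [13, 14]. Iterated addition, iterated multiplication, integer division, comparison and sorting of binary integers have logspace-uniform threshold circuits of constant depth and polynomial size. We call such circuits *uniform $\mathsf{TC}^0$*.

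The function $\mathrm{Exp}$ is a fixed nonnegative approximation of $\exp$ on $(-\infty,0]$ with error at most $2^{-p}$, computed in uniform $\mathsf{TC}^0$. We require $\mathrm{Exp}(0)=1$ and $\mathrm{Exp}(z)=0$ for $z\le-2p$. A rounded Taylor polynomial of degree $O(p)$ on $(-2p,0]$ is one choice.

**Describing the weights.** The *table* of a Transformer lists all its weights, in $Lw^{O(1)}$ bits. A *weight circuit* is a Boolean circuit of fan-in two that maps a layer number to the weights of that layer. Both come with $L$, $M$ and the other size parameters in binary. A table yields a weight circuit of size $L(w\log 2L)^{O(1)}$ and depth $O(\log 2L)$.

A *generator* is a polynomial-time algorithm that uses space $O(|z|+\log n)$ on input $(1^n,z)$. A Transformer for $k$ steps on $n$ nodes is **$C$-succinct** if, for some seed $z$ of length at most $(\log nk)^C$, the generator prints a weight circuit for it of depth at most $(\log nk)^C$ and size at most $(w\log nk)^C$. The seed may depend arbitrarily on $n$ and $k$.

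A *looped* Transformer consists of a prefix, a repeated block and a suffix, each with a bounded number of layers. For a suitable generator and constant $C$, the following families of depth polynomial in $nk$ are $C$-succinct:

- Looped Transformers with polylogarithmic $w$ and **arbitrary** weights. The seed is the weight circuit itself. This includes the construction of [1].
- Logspace-uniform looped Transformers of polynomial width. The seed is the number of loops.
- Untied Transformers whose layer weights are computable from $n$, $k$ and the layer number in time $\mathrm{polylog}(nk)$.

All lower bounds below hold for every fixed embedding and generator.

## 3 Formulation and Main Results

### 3.1 The Threshold DP

We use a single DP throughout. In (1), let $\square$ be the sum and let

$$g(a,c)=\mathrm{ReLU}(a+c-1)-\mathrm{ReLU}(a-c-1),\qquad f(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1).$$

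States lie in $\{0,1\}$ and costs in $\{-1,0,1\}$. On these values $g(a,c)=ac$, so a node becomes $1$ exactly when its weighted sum is positive. Both assumptions of [1, Theorem 1] hold.

An *instance of order $n$* has $n$ nodes and $n$ edges, with self-loops allowed, and occupies $5n$ tokens. We write $\mathrm{val}(I,k)$ for $\text{Answer}[k][1]$ on the instance $I$.

A Transformer *simulates $k$ steps at order $n$* if the following holds for every instance of order $n$ and every node $i$: the first coordinate of the final vector at the answer token of $i$ exceeds $1/2$ exactly when $\text{Answer}[k][i]=1$.

### 3.2 The Depth of Simulation

**Can a Transformer take polynomially fewer layers than the DP takes steps?** For succinct weights it cannot.

**Theorem 1.** (The depth exponent is one)

*(a) For all $n\ge2$ and $k\ge1$, a constant-width, log-precision Transformer with $k+2$ layers and no blanks simulates $k$ steps at order $n$. Its last $k$ layers are identical, and it may use either kind of attention.*

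*(b) For every $\alpha\in(0,1)$ and $C\ge1$ there are $\beta>0$ and $E$ with the following property. For every sufficiently large power of two $\ell$, there are $n\ge\ell$ and $k$, both at most $2^{(\log\ell)^E}$, such that every $C$-succinct Transformer with $w\le n^\beta$ and $M\le n^{1+\beta}$ that simulates $k$ steps at order $n$ has depth*

$$L>k^{\alpha}(\log n)^C.$$

*(c) For every $\beta>0$ and $C\ge1$ there are $\alpha>0$ and $E$ with the same property.*

The proof is in Appendices B.1 and B.5. In particular, for looped Transformers of constant width and log precision, depth $O(k^\alpha)$ suffices for the threshold DP if and only if $\alpha\ge1$.

**Does it help to give every layer its own weights?** A deep Transformer with unrelated layers may have a description longer than its input. A polynomial lower bound still holds, and it needs only polynomially many steps.

**Theorem 2.** (Arbitrary weights) *Let $C\ge1$ and $0<\alpha<1/(1+\theta)$. For every sufficiently large power of two $\ell$, there are $n\in[\ell,2^{(\log\ell)^2}]$ and $k\le\ell^{1+\theta}$ such that every Transformer with $w\le(\log n)^C$ and $M\le n(\log n)^C$ that simulates $k$ steps at order $n$ has depth $L>Ck^\alpha$.*

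The proof is in Appendix B.6. The threshold for $\alpha$ is $1/2$ for softmax attention and $1$ for matching attention.

## 4 Feeding a Transformer Back into the DP

### 4.1 Motivations

Suppose that $k^\alpha$ layers always suffice. A softmax layer on $n$ tokens can be written as a threshold DP in two ways. We can use about $n^2$ edges and a constant number of steps, or about $n$ edges and $n$ steps. Up to overheads, this gives two transformations of the pair (order, number of steps) that preserve the answer:

$$\text{wide: }(n,k)\mapsto(n^2k^\alpha,\ k^\alpha),\qquad\qquad\text{narrow: }(n,k)\mapsto(n,\ nk^\alpha).$$

Start from a computation of length $t$. After $O(\log\log t)$ wide transformations, the graph has quasipolynomial size and few steps remain, so the answer can be found in space $\mathrm{polylog}(t)$. That small-space computation is a very long DP on a small graph. Repeated narrow transformations shorten it to much less than $t$, which is impossible for a diagonal computation.

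The descriptions of all the Transformers used must fit into the input of the diagonal computation. This is where the two theorems differ.

In both lemmas below, $I$ is an instance of order $n$, $q\ge1$ is an integer, and the Transformer has parameters $L,M,w$ and simulates $b$ steps at order $n$. The proofs are in Appendix B.3.

### 4.2 A Wide Reduction

**Lemma 1.** *For every $\eta\in(0,1]$ there are a constant $c_1\ge1$ and a logspace algorithm as follows. It receives $I$, $q$, the table, and in unary any integer $n'\ge c_1qLM^{1+\theta+\eta}w^{c_1}$. It outputs an instance $I'$ of order $n'$ such that $\mathrm{val}(I',k')=\mathrm{val}(I,qb)$ for all $k'\ge c_1qL$.*

### 4.3 A Narrow Reduction

**Lemma 2.** *There are a constant $c_2\ge1$ and a polynomial-time algorithm as follows. Let $\lambda\ge\max\{w,\log 2qL\}$. The algorithm receives $I$, $q$ in binary, a weight circuit of size $\sigma$ and depth at most $\lambda$, and in unary any integer $n'\ge(M+\sigma)\lambda^{c_2}$. It outputs an instance $I'$ of order $n'$ such that $\mathrm{val}(I',k')=\mathrm{val}(I,qb)$ for all powers of two $k'\ge qLM^\theta\lambda^{c_2}$.*

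## 5 Conclusions

The linear depth in the simulation theorem of [1] has the optimal exponent. Global attention shortens particular graph algorithms, but with succinct weights and small width it gives no polynomial saving in depth for DP in general.

**Limitations:** We determine the exponent but do not prove $\Omega(k)$. The proofs show that every large window contains a hard pair $(n,k)$ without identifying it, and in Theorem 1 the value of $k$ may be quasipolynomial in $n$. For softmax attention with arbitrary untied weights, the exponent remains between $1/2$ and $1$. The results concern one forward pass with an algorithmic embedding. They do not cover chain of thought or an unrestricted table of position vectors.

## A Related Works and Discussions

### A.1 Transformers for Graph Problems

Theorem 1(a) is a streamlined special case of the construction in [1], whose attention heads come from [17]. It is included so that both bounds are proved in one model. The new results are the lower bounds.

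Logarithmic depth suffices for connectivity and reachability, given enough width or padding [2, 3, 4]. Theorem 1(c) shows that, for succinct weights, this does not extend to every DP and every number of steps.

### A.2 Depth Lower Bounds

The translation of Transformers into threshold circuits is from [5], and [6] gives exact circuit characterizations of padded and looped models. Lemma 1 is this translation with an explicit size bound.

The logarithmic lower bounds of [2, 3] assume the one-cycle versus two-cycles conjecture. The unconditional bounds of [7, 8, 9] use communication arguments. They apply, respectively, to causal models with up to about $\log\log n$ layers, to tokens holding entire adjacency rows, and to looped models with frozen keys and values.

Chen, Peng and Wu [7] also give a circuit-complexity barrier for bidirectional models. Their framework allows arbitrary maps on each token, whereas our argument uses the short description of an actual layer.

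### A.3 Indirect Diagonalization

Refuting a simulation by deriving a violation of a hierarchy theorem is a classical method. The closest work is by Lipton and Williams [10]. They amplify a hypothetical low-depth circuit for circuit evaluation, and show that such circuits and fast algorithms for quantified Boolean formulas cannot both exist. Amplification by self-reduction also appears in [12]. Santhanam and Williams [11] apply a hypothesis to its own output and finish with a time hierarchy against sublinear advice, as we do.

What is added here is the pair of reductions in Section 4 and their iteration, which lets one hypothesis supply both a saving in space and a saving in time. Related impossibility results for parallel fast-forwarding of quantum dynamics use oracles or cryptographic assumptions [18].

## B Supplementary Materials for Theoretical Results

### B.1 Proof of Theorem 1(a)

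Choose $p=O(\log n)$ so that $2^{-p}\le1/(10n)$ and the integers below, which are $O(pn^2)$, are representable.

**Heads.** Suppose each token stores an integer query address $a$, an integer key address $a'$, and their squares. The query $(a^2,a,1)$ and key $2p(-1,2a',-a'^2)$ have score $-2p(a-a')^2$. If a query has at least one match, softmax attention returns the rounded mean of the matching values. All heads below have this form, so they can equally be matching heads.

**Embedding.** Let $\nu_\tau$ be the node named by token $\tau$. For an answer token it is the node of its pair, and for a cost token it is $0$. Let $c_\tau$ be the cost on cost tokens and $0$ elsewhere. The embedding supplies $\nu_\tau$, $\nu_\tau^2$, $c_\tau$ and the initial states. It also supplies the addresses below that depend only on position, with their squares.

**Layer 1.** Two heads use positions as key addresses and $(\nu,\nu^2)$ as values. A cost token $\tau$ queries $\tau-2$ and $\tau-1$. Every other token queries itself twice. Each token now holds two nodes $i_\tau,j_\tau$ and their squares. On a cost token they are the ends of its edge, and elsewhere both equal $\nu_\tau$.

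**Layer 2.** The answer token of $i$ has key address $i$, and all other tokens have key address $0$. Token $\tau$ queries $j_\tau$ and stores $a_\tau=\text{Answer}[0][j_\tau]$ in its first coordinate. The MLP stores $m_\tau=g(a_\tau,c_\tau)$.

**Repeated layer.** Assume $a_\tau=\text{Answer}[s][j_\tau]$ and $m_\tau=g(a_\tau,c_\tau)$ for all $\tau$. Use query address $j_\tau$, key address $i_\pi$ and value $m_\pi$. There are between $1$ and $5n$ matches. Only cost tokens have nonzero values, so the matching values add up to the integer $z$ that (1) feeds to $f$ at node $j_\tau$.

The rounded mean $x$ is at most $0$ if $z\le0$, and at least $1/(10n)$ if $z\ge1$. Hence $f(10nx)=\text{Answer}[s+1][j_\tau]$. The two hidden layers compute this value and the new $m_\tau$ exactly. Using $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$, they also cancel the old $a_\tau$, $m_\tau$ and $x$ in the residual stream.

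After $k$ repetitions, the answer token of $i$ holds $\text{Answer}[k][i]$. ∎

### B.2 Circuits as DP Instances

Circuits have constants, NOT gates and unweighted threshold gates, which include AND and OR. Size counts gates and wires. We exclude parallel wires, which changes size and depth by at most a constant factor.

**Lemma 3.** *There is a constant $c_0$ such that the following hold, with $n$ given in unary.*

*(i) From a circuit of size $Z$ and depth $h$, its input, and $n\ge c_0Z$, one can compute in logspace an instance $I$ of order $n$ such that $\mathrm{val}(I,k)$ is the output of the circuit for all $k\ge h$.*

*(ii) Let $\Phi:\{0,1\}^s\to\{0,1\}^s$ be a circuit of size $Z$ and depth $h\ge1$, and suppose that $\Phi^R(y)$ is a fixed point, where $R\ge1$. From $\Phi$, $y$ and $n\ge c_0Zh$, one can compute in polynomial time an instance $I$ of order $n$ such that $\mathrm{val}(I,k)$ is the first bit of $\Phi^R(y)$ for all powers of two $k\ge2hR$.*

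*Proof.* Gates become nodes as follows.

- The constant $0$ has initial state $0$ and no incoming edges.
- The constant $1$ has initial state $1$ and a self-loop of cost $1$.
- A gate with threshold $m\ge1$ has cost $1$ from each argument and cost $-1$ from $m-1$ fresh constants $1$.
- A NOT gate has cost $-1$ from its argument and cost $1$ from a fresh constant $1$.

Each node computes its gate in one step. For (i), treat the inputs as constants and number the output node $1$. A gate at depth $a$ is correct from time $a$ onward. To reach exactly $n$ nodes and $n$ edges, add new nodes and zero-cost edges among them. There is room for these edges when $c_0$ is large.

For (ii), let $D$ be the least power of two above $h$, so that $D\le2h$. Take copies $V_0,\dots,V_{D-1}$ of the set of inputs and gates. For $a\ge1$, each gate in $V_a$ reads its arguments from $V_{a-1}$, and each input copies itself from $V_{a-1}$. The inputs in $V_0$ start at $y$ and copy the outputs in $V_{D-1}$. The other nodes of $V_0$ have no incoming edges.

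Suppose the inputs in $V_0$ hold $y'$ at time $T$. By induction on $a$, all inputs and gates of depth at most $a$ in $V_a$ are correct for $y'$ at time $T+a$. Thus the inputs in $V_0$ hold $\Phi(y')$ at time $T+D$. Every power of two $k\ge2hR$ is a multiple of $D$ with $k/D\ge R$. Number the first input of $V_0$ as node $1$, and pad as before. ∎

### B.3 Proofs of Lemmas 1 and 2

**Lemma 4.** *For fixed $\eta>0$, one layer, as a function of its weights and the $M$ vectors, has logspace-uniform circuits of constant depth and size $M^{1+\theta+\eta}w^{O(1)}$. A matching layer also has such uniform circuits of size $Mw^{O(1)}$ and depth $w^{O(1)}$.*

*Proof.* Every operation on one token or one pair of tokens is in uniform $\mathsf{TC}^0$, with size $w^{O(1)}$. Let $\xi>0$ be a small constant.

For softmax attention, the operations on pairs cost $M^2w^{O(1)}$. Compute each maximum or exact sum of $M$ numbers by a tree of fan-in about $M^\xi$. The tree has constant depth and $O(M)$ nodes, each a uniform $\mathsf{TC}^0$ circuit of size $(M^\xi w)^{O(1)}$. The total size is $M^{2+O(\xi)}w^{O(1)}$.

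For a matching head, create a key record with address $Kx_\pi$, value $Vx_\pi$ and count $1$ for each $\pi$. Create a query record with address $Qx_\tau$, a neutral value and count $0$ for each $\tau$. Pad with neutral records to a power of two, and let every record carry its original index. Sort by address, with keys before queries. Each query now needs the aggregate of the records with its address up to its own place.

Compute these aggregates in rounds with a radix $R$. In round $a=0,1,\dots$, each record combines the partial aggregates at distances $0,R^a,\dots,(R-1)R^a$ to its left, keeping those with its own address. Equal addresses are contiguous. So after round $a$, the record holds the aggregate for its address over the last $R^{a+1}$ places. Finally, sort back by original index, and divide by the counts where a mean is required.

Taking $R=2$ and Batcher's network [15], with $O(M\log^2M)$ comparators and depth $O(\log^2M)$, gives the second claim.

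For constant depth, take $R$ about $M^\xi$ and use columnsort [16]. It sorts $m$ records, for $m$ a power of two, by four rounds of sorting disjoint groups of size $O(m^{2/3})$, with fixed wiring between rounds. A constant number of recursive applications leaves groups of size at most $M^\xi$, which we sort in uniform $\mathsf{TC}^0$. The size is $M^{1+O(\xi)}w^{O(1)}$.

In both cases a sufficiently small $\xi$ gives the first claim. ∎

*Proof of Lemma 1.* Stack $L$ constant-depth circuits from Lemma 4, with the weights as constants. Run this stack $q$ times in succession.

Between runs, compare the outputs with $1/2$ and embed the resulting instance afresh. Only the answer tokens change, and each has two possible embeddings. These are computed in logspace and included as constants, so the new embedding is a constant-depth selection.

The circuit computes $\mathrm{val}(I,qb)$ in depth $O(qL)$ and size $qLM^{1+\theta+\eta}w^{O(1)}$. Apply Lemma 3(i). ∎

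*Proof of Lemma 2.* We build a circuit $\Phi$, and call one application of it a tick. Its state has a register of $w^{O(1)}$ bits for each token. The register holds the token's vector, a travelling vector and accumulators. Shared counters of $O(\lambda)$ bits record the run, the layer and the tick. One copy of the weight circuit reads the layer counter and feeds all registers.

A softmax layer takes $2M+2$ ticks.

1. One tick copies each vector into its travelling slot and resets the accumulators.
2. For $M$ ticks the travelling vectors move cyclically, and each register updates the maximum score of each head.
3. For $M$ more ticks they move again, and each register accumulates the exact numerators and denominators.
4. One tick performs the divisions, the residual sum and the MLP.

A matching layer takes one tick, by the second claim of Lemma 4.

After $L$ layers, one tick embeds the outputs afresh as in Lemma 1. After $q$ runs, $\Phi$ writes the state of node $1$ into its first bit and stops changing.

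The circuit $\Phi$ is constructible in polynomial time, and has size $(M+\sigma)\lambda^{O(1)}$ and depth $\lambda^{O(1)}$. It reaches its fixed point in $O(qLM^\theta)$ ticks. Apply Lemma 3(ii). Since $\lambda\ge2$, constant factors are absorbed into $\lambda^{c_2}$. ∎

### B.4 The Diagonal Function

Let $\ell$ and $t\ge\ell^4$ be powers of two.

**Lemma 5.** *There are functions $\Delta=\Delta_{\ell,t}:\{0,1\}^\ell\to\{0,1\}$ with the following properties.*

*(i) For large $\ell$, a logspace algorithm maps $(y,1^t)$ to an instance $I_0$ of order $t^3$ with $\mathrm{val}(I_0,t^3)=\Delta(y)$.*

*(ii) For every Turing machine $\mathcal B$ and all sufficiently large $\ell$, there is no advice string $a$ of length at most $\ell/3$ such that $\mathcal B(y,a)$ outputs $\Delta(y)$ within $t^{1/4}$ steps for all $y$.*

*Proof.* Encode pairs $(\mathcal B,a)$ as padded strings, so that for fixed $\mathcal B$ and large $\ell$, every pair with $|a|\le\ell/3$ has a code of length $\ell$. Let $U$ be a one-tape machine that decodes its input $y$ as $(\mathcal B,a)$ and simulates $\mathcal B(y,a)$. It can be chosen to spend $O_{\mathcal B}((s+\ell)^3)$ steps on $s$ simulated steps. Set $\Delta(y)=0$ if $U$ accepts $y$ within $t$ steps, and $\Delta(y)=1$ otherwise.

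The computation tableau of $U$ is a logspace-uniform circuit of size $O(t^2)$ and depth $O(t)$, so Lemma 3(i) gives (i).

If $(\mathcal B,a)$ violated (ii), then on its own code $y$ the simulation would finish in $O_{\mathcal B}(t^{3/4})\le t$ steps. This gives $\Delta(y)\ne\mathcal B(y,a)$, a contradiction. ∎

The next lemma joins the two stages of each lower bound. A *wide chain* starts at $I_0$ with $n_0=k_0=t^3$. It applies Lemma 1 with a fixed $\eta$, and with $qb=k_j$ at step $j$, to obtain instances $I_1,\dots,I_r$ of increasing orders $n_j$ with $\mathrm{val}(I_j,k_j)=\Delta(y)$. The Transformers and the numerical parameters do not depend on $y$.

**Lemma 6.** *Suppose an advice string of length at most $\ell/3$ lists the parameters of a wide chain in binary, and lets a fixed algorithm compute any bit of its tables in space $S_0$. Let $S\le\ell$ be an integer with*

$$S\ \ge\ S_0+\sum_{j\le r}\log n_j+k_r\log n_r .$$

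*Then from $y$ and the advice one can compute, in time polynomial in $\ell$, an instance $J_0$ of order $m_0$ with $\mathrm{val}(J_0,h_0)=\Delta(y)$. Here $\ell\le m_0=O(\ell)$, and $h_0=2^{\Theta(S)}$ is a power of two. Neither depends on $y$, and the degree of the polynomial is an absolute constant.*

*Proof.* Compose the logspace reductions without storing their outputs, recomputing a bit whenever it is needed. The reduction that produces $I_j$ has input and output of length polynomial in $n_j$, so its stack frame takes $O(\log n_j)$ bits. Any bit of $I_r$ is therefore computable in space $O(S_0+\sum_j\log n_j)$.

Evaluate (1) by depth-first recursion. There are $k_r$ levels, each storing a node, an edge index and a partial sum. So one fixed machine computes $\Delta(y)$ from $y$ and the advice in work space $O(S)$. It halts and $S\ge\log\ell$, so it takes $2^{O(S)}$ steps.

Simulate it by a one-tape machine with $O(\ell)$ cells and $2^{O(S)}$ steps, which writes the answer in the first bit of its configuration and stops. The transition map on configurations is a circuit of size $O(\ell)$ and constant depth. Apply Lemma 3(ii). ∎

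### B.5 Proof of Theorem 1(b) and (c)

Take $\eta=1$ in Lemma 1, and put

$$\mu=\ln\frac1\alpha,\qquad\rho=\lceil5+(3+c_1)\beta\rceil,\qquad\kappa=1+(C+c_2+1)\beta,$$

$$E_0=2\Big(1+\frac{\ln\rho}{\mu}\Big)\Big(1+\frac{C}{1-\alpha}\Big),\qquad E=E_0+1.$$

We prove the stated property whenever

$$E_0\ln\kappa<\mu.\tag{2}$$

For fixed $\alpha$ and $C$, this holds for small $\beta$, because $E_0$ stays bounded and $\kappa\to1$. That gives (b). For fixed $\beta$ and $C$, it holds for small $\alpha$, because $E_0$ stays bounded and $\mu\to\infty$. That gives (c).

Let $\ell$ be a large power of two, $u=\log\ell$ and $t=2^{u^2}$. Suppose that for all $n\in[\ell,2^{u^E}]$ and $k\le2^{u^E}$ there is a Transformer as in the theorem with $L\le k^\alpha(\log n)^C$. Fix one for each pair. Implied constants do not depend on $\ell$.

**Stage 1: reducing the space.** Start with $n_0=k_0=t^3$. At step $j$, apply Lemma 1 with $q=1$ and the Transformer for $(n_j,k_j)$. Set $n_{j+1}=n_j^\rho$, and let $k_{j+1}$ be the least power of two that is at least $c_1L$.

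If $k_j\le n_j$, then $2c_1L\le n_j^2$ and $M^3w^{c_1}\le n_j^{3+(3+c_1)\beta}$. So $n_{j+1}$ is an admissible order, and $k_{j+1}\le n_{j+1}$.

Take $r=\lceil\ln(3u^2)/\mu\rceil$ steps, so that $\alpha^r\log k_0\le1$. Then

$$\Lambda:=\log n_r=3u^2\rho^r=O\big(u^{2(1+(\ln\rho)/\mu)}\big),$$

so every pair used lies in the assumed range. From $\log k_{j+1}\le\alpha\log k_j+\log(2c_1\Lambda^C)$ we get

$$k_r=O\big(\Lambda^{C/(1-\alpha)}\big).$$

The advice consists of the seeds and the parameters, and has $u^{O(1)}$ bits. To obtain a bit of a table, evaluate the weight circuit depth first, rerunning the generator whenever its description is needed. The circuit has depth $O(\Lambda^C)$ and size $2^{O(\Lambda)}$, so $S_0=O(\Lambda^{C+1})$.

Lemma 6 therefore applies with $S=O(\Lambda^{1+C/(1-\alpha)})=O(u^{E_0})$. It gives $J_0$ with $m_0=O(\ell)$ and $\log h_0=O(u^{E_0})$.

**Stage 2: reducing the time.** At step $j$, apply Lemma 2 to $J_j$ with $q=1$ and the Transformer for $(m_j,h_j)$.

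While $m_j,h_j\le2^{u^E}$, we have $(\log m_jh_j)^C=u^{O(1)}=m_j^{o(1)}$. We may thus take $\lambda=m_j^\beta$, and we have $\sigma\le m_j^{C\beta+o(1)}$. It follows that $m_{j+1}=\lfloor m_j^\kappa\rfloor$ is an admissible order. The least admissible power of two $h_{j+1}$ satisfies

$$h_{j+1}\le2LM\lambda^{c_2}\le h_j^\alpha\,m_{j+1}.$$

Take $r'=\lceil\ln(\log h_0)/\mu\rceil$ steps. By (2),

$$\log m_{r'}\le\kappa^{r'}\log m_0=O\big(u^{1+E_0(\ln\kappa)/\mu}\big)=o(u^2).$$

By induction, for $j\le r'$,

$$\log h_j\le\alpha^j\log h_0+\frac{\log m_{r'}}{1-\alpha}.$$

Hence all pairs stay in the assumed range, and $\log h_{r'}=o(u^2)$.

**The contradiction.** Let $\mathcal B$ receive the seeds and parameters of both stages as advice, which takes $u^{O(1)}\le\ell/3$ bits. On input $y$ it builds $J_0$ by Lemma 6, without running Stage 1. It then builds $J_1,\dots,J_{r'}$ using the generator and Lemma 2, and runs $h_{r'}$ steps of (1) on $J_{r'}$.

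The machine $\mathcal B$ does not depend on $\ell$. It outputs $\Delta(y)$ in time $2^{o(u^2)}\le t^{1/4}$, contradicting Lemma 5(ii). ∎

### B.6 Proof of Theorem 2

Now the weights themselves must be given as advice. We therefore use only Transformers with far fewer than $\ell$ layers, and repeat each one $q$ times.

Choose $\alpha'$ with $\alpha<\alpha'<1/(1+\theta)$, and then $\eta\in(0,1]$ with $\rho:=1+\theta+2\eta<1/\alpha'$. Put

$$\gamma=\frac{\ln\rho}{\ln(1/\alpha')}<1,\qquad\delta=\frac{1-\alpha(1+\theta)}{3}>0.$$

Let $\ell$ be a large power of two, $u=\log\ell$ and $t=\ell^A$, where the integer constant $A\ge4$ is fixed at the end. Suppose that for all $n\in[\ell,2^{u^2}]$ and $k\le\ell^{1+\theta}$ there is a Transformer as in the theorem with $L\le Ck^\alpha$. Fix one for each pair. All of them have $w=u^{O(1)}$.

**Stage 1: reducing the space.** Choose a constant $k_*\ge2$ such that $2c_1Cb^\alpha\le b^{\alpha'}$ for all $b>k_*$. Start with $n_0=k_0=t^3$.

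While $k_j>k_*$, apply Lemma 1 with $b=\min\{k_j,\ell\}$, $q=k_j/b$ and the Transformer for $(n_j,b)$. Here $q$ is an integer, since $k_j$ and $b$ are powers of two. Let $k_{j+1}$ be the least power of two that is at least $c_1qL$. Then

$$k_{j+1}\le k_j\,b^{\alpha'-1}.$$

The order $n_{j+1}=\lceil n_j^\rho\rceil t^3$ is admissible, because $c_1qL\le k_{j+1}\le t^3$ and $M^{1+\theta+\eta}w^{c_1}\le n_j^\rho$.

A step with $k_j\ge\ell$ divides $k_j$ by at least $\ell^{1-\alpha'}$, so there are $O(1)$ such steps. Every later step multiplies $\log k_j$ by at most $\alpha'$. The chain thus ends after $r\le(\ln u)/\ln(1/\alpha')+O(1)$ steps, with $k_r\le k_*$.

Since $\log n_{j+1}\le\rho\log n_j+O(u)$ and $\rho>1$,

$$\sum_{j\le r}\log n_j=O(\rho^ru)=O(u^{1+\gamma}).$$

In particular, all orders lie in the assumed range.

The tables have $\ell^\alpha u^{O(1)}$ bits in total. We include them in the advice, so that $S_0=O(u)$. Lemma 6 gives $J_0$ with $m_0=O(\ell)$ and $\log h_0=O(u^{1+\gamma})$.

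**Stage 2: reducing the time.** Let $b=\ell^{1+\theta}$. While $h_j>b$, apply Lemma 2 to $J_j$ with $q=h_j/b$ and the Transformer for $(m_j,b)$. Its depth is $L\le C\ell^{1-3\delta}$. Its table gives a weight circuit of size $\sigma\le\ell^{1-3\delta}u^{O(1)}\le m_j$ and depth $O(u)$.

As long as $m_j\le\ell^{1+\delta}$ and $h_j\le h_0$, we may take $\lambda=u^{O(1)}$ and $m_{j+1}=m_ju^B$, for an integer constant $B$ independent of $j$. The least admissible power of two satisfies

$$h_{j+1}\le2qLM^\theta\lambda^{c_2}\le h_j\cdot\ell^{-(1+\theta)}\cdot\ell^{1-3\delta}\cdot\ell^{\theta(1+\delta)}\cdot u^{O(1)}\le h_j\,\ell^{-\delta}.$$

So $O(u^\gamma)$ steps bring $h_j$ down to at most $b$. During these steps,

$$m_j\le m_0\,2^{O(u^\gamma\log u)}=\ell^{1+o(1)},$$

since $\gamma<1$. Both conditions therefore hold throughout, by induction.

**The contradiction.** Let $\mathcal B$ receive as advice the tables of Stage 1, the weight circuits of Stage 2 and all parameters. This takes $(\ell^\alpha+\ell^{1-3\delta})u^{O(1)}\le\ell/3$ bits.

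On input $y$, it builds $J_0$ and applies Lemma 2 at most $u$ times to instances of order at most $\ell^2$. It then runs at most $\ell^2$ steps of (1) and outputs $\Delta(y)$.

Its time is $O(\ell^{A_0})$, where the integer $A_0$ is determined by the polynomials in Lemmas 2 and 6 and by the cost of a DP step. In particular, $A_0$ does not depend on $A$. Taking $A=4(A_0+1)$ makes the time at most $t^{1/4}$ for large $\ell$, contradicting Lemma 5(ii). ∎
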